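# The Critical Hölder Exponent of the Gaussian-Kernel Projected 1-Wasserstein Distance on a Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the Wasserstein distance survives a kernel projection. For distributions on a cube in $\mathbb R^D$, projected to dimension $d<D$ with a Gaussian kernel, the 1-Wasserstein distance is at most a constant times the $\theta$-th power of the kernel projected Wasserstein (KPW) distance, for every $0<\theta<2/(D-d+2)$. We construct perturbations of the uniform distribution showing that no infinitely differentiable kernel admits an exponent above $2/(D-d+2)$. Both statements extend to all transport orders $p\in[1,2]$ when $D\ge d+2$. For $d=1$ the critical exponent is $2/(D+1)$, which exceeds the optimal exponent $2/(D+2)$ of linear projections. The main tool is an $L^1$ stability estimate for integration over parabolas.

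## 1. INTRODUCTION

A two-sample test based on a probability distance needs a distance that can be estimated from few samples. It also needs the distance to be large on the alternatives of interest. The Wasserstein distance is a natural way to describe alternatives, but it is hard to estimate in high dimension. Projecting the data makes estimation easier and may hide the difference between the distributions.

Wang, Gao and Xie [1] introduced the KPW distance, which maximizes the Wasserstein distance over nonlinear projectors in the unit ball of an $\mathbb R^d$-valued reproducing kernel Hilbert space (RKHS). Their finite-sample bounds have exponents free of the data dimension $D$. Their guarantee of discrimination is qualitative: for a universal kernel, the distance vanishes only when the distributions agree [1, Proposition 1]. They support the advantage over linear projectors numerically, and they leave the best choice of kernel open.

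We find how far the discrimination guarantee can be strengthened. We seek the supremum of the exponents $\theta$ for which
$$W_p(\mu,\nu)\le C\,\mathcal{KP}W_p(\mu,\nu)^{\theta}\tag{1}$$
holds for all distributions on a cube, with $d<D$ fixed. Our contributions are as follows.

- For the Gaussian kernel, we prove (1) for all $0<\theta<2/(D-d+2)$ and $1\le p\le (D-d+2)/2$. The distributions need no regularity, and the proof uses only approximately quadratic projectors.
- For $1\le p\le2$, we show that (1) fails for $\theta>2/(D-d+2)$ with every $C^\infty$ matrix-valued kernel. Thus, where both results apply, no smooth kernel improves on the Gaussian exponent.
- In the same range, we determine the exponent of the Wasserstein separation detected by the Gaussian KPW test with a distribution-free threshold.

**Related Work.** Inequalities like (1) have been studied for linear projections. Bonnotte [3] proved one for the sliced Wasserstein distance. For the maximum over one-dimensional linear projections and $p=1$, Bobkov and Götze [4] obtained the exponent $2/(D+2)$. Niles-Weed and Shkrob [5] showed that it cannot be increased, and Zighem [6] found the optimal exponents for all transport orders. Terzioglu and Murray [7] gave Hölder comparisons for projections onto subspaces. Nonlinear slicing appears in [8], and [2] proves the estimation rate $n^{-1/(2p)}$ for KPW with $d=1$. We know of no earlier sharp comparison exponent for nonlinear projectors.

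Our estimate for parabolas is related to local smoothing for the planar wave equation. The theorem of Guth, Wang and Zhang [9] concerns $L^4$, so its dual reaches $L^{4/3}$, whereas transport requires $L^1$. We do not use that theorem, but we borrow its reduction to a thin slice of the cone. We combine this with Rubio de Francia's construction of weights [10], Fefferman–Córdoba orthogonality [11, 12], and maximal estimates of the type in [12, 13]. Our example uses a selection argument in the spirit of Yomdin's quantitative Sard theorem [14].

Section 2 gives the definitions, Section 3 presents the comparison inequality, Section 4 shows that its exponent is optimal, and Section 5 concludes. Proofs are in the appendices.

## 2. PROBLEM SETUP

Fix integers $1\le d<D$ and put
$$\mathcal X=[-\tfrac12,\tfrac12]^D,\qquad q=D-d,\qquad \gamma=1+\frac q2 .$$
The distributions $\mu,\nu$ are Borel probability measures on $\mathcal X$. We write $W_p$ for the $p$-Wasserstein distance, including the $p$-th root. The *spectrum* of a function is the support of its Fourier transform $\hat F(\xi)=\int F(z)e^{-iz\cdot\xi}dz$. Constants may depend on the dimensions, the kernel and the exponents, but never on the distributions. Let $\mathcal P_r$ be the set of polynomial maps $\mathbb R^D\to\mathbb R^d$ of degree at most $r$ with coefficients in $[-1,1]$.

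**Definition 1 (KPW Distance [1]).** Let $\mathcal H$ be an RKHS of Borel maps into $\mathbb R^d$, with kernel $K$ and unit ball $\mathcal F$. Define
$$\mathcal{KP}W_p(\mu,\nu)=\sup_{f\in\mathcal F}W_p(f\#\mu,f\#\nu).$$
This is the $p$-th root of the quantity in [1].

**Definition 2 (Critical Exponent).** Let $\theta_p(K)$ be the supremum of all $\theta\ge0$ for which some finite $C$ makes (1) true for all $\mu,\nu$.

Each direction of our result needs one assumption.

**Assumption 1 (Smoothness).** For every $r$, $\sup_{f\in\mathcal F}\|f\|_{C^r(\mathcal X)}<\infty$.

**Assumption 2 (Approximation of Quadratics).** For every $\Phi\in\mathcal P_2$ and $\varepsilon>0$ there is $C$ with the following property. For each $t\in(0,1]$, some $f\in\mathcal H$ satisfies $\sup_{\mathcal X}|f-\Phi|\le t$ and $\|f\|_{\mathcal H}\le Ct^{-\varepsilon}$.

**Proposition 1 (Admissible Kernels).** Assumption 1 holds if $K$ is $C^\infty$ on $\mathbb R^D\times\mathbb R^D$. Assumption 2 holds if $K(x,x')=k_0(x-x')P$, where $P\succ0$ and $k_0(x)=\int e^{ix\cdot\xi}s(\xi)d\xi$ for an even integrable $s\ge0$ that is bounded away from zero near the origin.

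By a *Gaussian kernel* we mean such a $K$ with $k_0$ Gaussian of any fixed bandwidth. It satisfies both assumptions. This includes the choice $P=(1-\rho)\mathbf 1\mathbf 1^{\mathsf T}+\rho I_d$ of [1] for $0<\rho\le1$. The quadratic kernel $(1+x\cdot x')^2I_d$ also satisfies both, since its RKHS contains $\mathcal P_2$.

## 3. COMPARISON WITH WASSERSTEIN DISTANCE

We remove the $q$ surplus coordinates one at a time, using maps $(x,y)\mapsto y-ax-bx^2$. Such a map sends a planar density $g$ to the density
$$Rg(t,a,b)=\int g(x,t+ax+bx^2)\,dx .$$
Fix a Schwartz function $\chi$ on $\mathbb R$ with spectrum in $[-1,1]$ and $|\chi|\ge1$ on $[-1,1]$. The next theorem shows that removing one coordinate costs essentially half a derivative in $L^1$.

**Theorem 1 ($L^1$ Stability for Parabolas).** For every $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds for all $\lambda\ge C_\varepsilon$. Let $g$ be a Schwartz function on $\mathbb R^2$ that vanishes for $|x|>1$, and suppose each $g(x,\cdot)$ has spectrum in $[\lambda/4,4\lambda]$. Then
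$$\|g\|_1\le C_\varepsilon\lambda^{1/2+\varepsilon}\int_{\mathbb R^3}|\chi(b)\,Rg(t,a,b)|\,dt\,da\,db .$$

In $L^2$, the corresponding estimate is Plancherel's identity. The difficulty in $L^1$ is that $Rg$ might concentrate on a small set. The proof controls this concentration using the parameter $b$, which linear projectors lack.

Fix an even $\beta\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$. Let $S_\lambda$ be the Fourier multiplier $\prod_i\beta(\xi_i/\lambda)$ on $\mathbb R^D$, and let $\Delta_\lambda=S_\lambda-S_{\lambda/2}$. Applying Theorem 1 to $q$ coordinates gives the following bound.

**Lemma 1.** Let $\delta=\sup_{\Phi\in\mathcal P_2}W_1(\Phi\#\mu,\Phi\#\nu)$. For all $\varepsilon,M>0$ and $\lambda\ge1$,
$$\|\Delta_\lambda(\mu-\nu)\|_1\le C_{\varepsilon,M}\big(\lambda^{\gamma+\varepsilon}\delta+\lambda^{-M}\big).$$

**Theorem 2 (Quantitative Discrimination).** Suppose Assumption 2 holds, $1\le p<\infty$ and $0<\theta<1/\max\{p,\gamma\}$. Then for all $\mu,\nu$ on $\mathcal X$,
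$$W_p(\mu,\nu)\le C\,\mathcal{KP}W_1(\mu,\nu)^\theta\le C\,\mathcal{KP}W_p(\mu,\nu)^\theta .$$

**Remark 1 (Gain over Linear Projectors).** Let $d=1$, and let $\mathcal PW_1$ be the maximum of $W_1$ over linear projections of norm one. For any $\theta>2/(D+2)$, the ratio $W_1/\mathcal PW_1^{\theta}$ is unbounded over distributions on a ball [5, 6]. Combine this with Theorem 2. For every $\varepsilon>0$, we get pairs on $\mathcal X$ with $0<\mathcal PW_1\to0$ for which the Gaussian KPW distance satisfies
$$\mathcal{KP}W_1\ge\mathcal PW_1^{\frac{D+1}{D+2}+\varepsilon}.$$
The advantage of nonlinear projectors on these pairs is therefore polynomial.

## 4. LIMITS OF SMOOTH KERNELS

Let $\mu$ be uniform on $\mathcal X$, and divide $\mathcal X$ into cubes $Q_i$ of side $h$, where $1/h\ge2$ is an integer. We perturb $\mu$ in each cube with a random sign. A fiber of a projector should meet about $h^{-q}$ cubes, so cancellation should reduce the transport distance from $h$ to $h^{1+q/2}$.

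A nonlinear projector can, however, have small fibers, or fibers whose mass is very uneven. The next lemma shows that these do not matter on average.

**Lemma 2.** Let $f:\mathbb R^D\to\mathbb R^d$ be a polynomial map of degree at most $r$ whose derivative has rank $d$ somewhere. Then
$$\sum_i\mathbb E_\mu\big[\mu(Q_i\mid f)^2\big]\le C_{r,D}\,h^{q}.$$

**Theorem 3 (Hard Alternatives).** Let $\mu$ be uniform on $\mathcal X$ and let $\varepsilon>0$. For all sufficiently small $t>0$ there is a distribution $\nu_t$, with a smooth density between $1/2$ and $3/2$, such that every kernel satisfying Assumption 1 has
$$W_1(\mu,\nu_t)\ge t,\qquad \mathcal{KP}W_2(\mu,\nu_t)\le C\,t^{\gamma-\varepsilon}.$$
The distributions $\nu_t$ do not depend on the kernel, and $C$ does not depend on $t$.

Both distances increase with $p$, so Theorems 2 and 3 give our main conclusion.

**Corollary 1 (Critical Exponent).** Under Assumption 1, $\theta_p(K)\le1/\gamma$ for $1\le p\le2$. Under Assumptions 1 and 2, and in particular for a Gaussian kernel,
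$$\theta_p(K)=\frac{2}{D-d+2}\qquad\text{for }1\le p\le\min\{2,\gamma\}.$$

This covers the quadratic cost used in the algorithm of [1] whenever $D\ge d+2$.

**Remark 2.** Theorem 3 needs some regularity of the kernel. Let $d\ge3$ and $D=2d$. A product of Hilbert curves is a $\frac12$-Hölder surjection $[0,1]^d\to\mathcal X$. Let $f$ be a Borel right inverse. The bounded kernel $f(x)f(x')^{\mathsf T}$ has $f\in\mathcal F$. By Jensen's inequality it satisfies (1) with $\theta=1/2$, which exceeds $1/\gamma$.

### 4.1 Consequence for Testing

Let $\hat\mu_n,\hat\nu_n$ be the empirical distributions of two i.i.d. samples of size $n$. Fix $\alpha\in(0,1/2)$, and let $0<r_n\to0$ satisfy
$$\mathbb P\{\mathcal{KP}W_p(\hat\mu_n,\mu)>r_n\}\le\alpha/2\quad\text{for every }\mu\text{ on }\mathcal X.\tag{2}$$

**Corollary 2 (Resolution of the Threshold Test).** Suppose Assumptions 1 and 2 and (2) hold, $1\le p\le\min\{2,\gamma\}$, and $0<\varepsilon<1/\gamma$. The test that rejects when $\mathcal{KP}W_p(\hat\mu_n,\hat\nu_n)>3r_n$ has level $\alpha$. For large $n$:

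1. Its power is at least $1-\alpha$ whenever $W_p(\mu,\nu)\ge r_n^{1/\gamma-\varepsilon}$.
2. Its power is at most $\alpha$ for some pair with $W_p(\mu,\nu)\ge r_n^{1/\gamma+\varepsilon}$.

For $d=1$ and a bounded kernel, (2) holds with $r_n=Cn^{-1/(2p)}$ [2]. The resulting test has Wasserstein resolution $n^{-1/(p(D+1))+o(1)}$. The data dimension is absent from the estimation rate, but it returns in the resolution.

## 5. CONCLUSION

On a cube, for $1\le p\le\min\{2,(D-d+2)/2\}$, the best critical exponent among smooth kernels is $2/(D-d+2)$. Gaussian and quadratic kernels both have this exponent.

Three questions remain. First, we do not decide whether (1) holds at the critical exponent, and we do not track its constant as $D$ grows. Second, we do not determine the exponent for $p>2$, or for $D=d+1$ and $3/2<p\le2$. Third, Corollary 2 concerns a fixed threshold and does not cover the sample-splitting permutation test of [1].

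## APPENDIX A. PRELIMINARY TECHNICAL RESULTS

**Fact 1 (Continuity Equation [15, Theorem 8.3.1]).** Let $(\rho_t)_{0\le t\le1}$ be a weakly continuous curve of probability measures on $\mathbb R^d$ with finite second moments. If $\partial_t\rho_t+\operatorname{div}(w_t\rho_t)=0$ in distributions, then $W_2(\rho_0,\rho_1)\le\int_0^1\|w_t\|_{L^2(\rho_t)}dt$.

**Fact 2 (Random Signs [16]).** For vectors $w_i$ in a Hilbert space and independent uniform signs $s_i$,
$$\mathbb P\Big\{\big\|\textstyle\sum_i s_iw_i\big\|>u\big(\sum_i\|w_i\|^2\big)^{1/2}\Big\}\le2e^{-u^2/2},\qquad u>0.$$

**Fact 3 (Semialgebraic Sets [17], [14, Chapter 5]).**

(a) A semialgebraic family of nonempty sets has a semialgebraic selection.

(b) A semialgebraic map on $T\subset\mathbb R^d$ is $C^1$ on an open subset of full measure in $T$. Its image has dimension at most $d$.

(c) For each semialgebraic family of subsets of $\mathbb R^D$ there is $C$ with the following property. Every member of dimension at most $j$ has Hausdorff measure $\mathrm{vol}_j$ at most $C\rho^j$ inside any ball of radius $\rho$.

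## APPENDIX B. TECHNICAL PROOFS IN SECTION 2

*Proof of Proposition 1.* The coordinate $f_i$ of $f\in\mathcal F$ lies in the unit ball of the scalar RKHS of $K_{ii}$. Hence $|\partial^\alpha f_i(x)|^2\le\partial_x^\alpha\partial_{x'}^\alpha K_{ii}(x,x')|_{x'=x}$ by [18, Corollary 4.36]. This gives Assumption 1.

For the second claim, let $s\ge c>0$ on a ball $B$ about the origin. The feature map $x\mapsto e^{ix\cdot\xi}\in L^2(s)$ shows that a real Schwartz map $f$ with spectrum in $B$ lies in $\mathcal H$, with
$$\|f\|_{\mathcal H}^2\lesssim\int_B|P^{-1/2}\hat f|^2/s\lesssim\|f\|_2^2 .$$
Take a real Schwartz function $\phi_0$ with spectrum in $B$ and $\phi_0(0)=1$. Multiplying it by a Taylor polynomial of $1/\phi_0$ gives $\phi$ with spectrum in $B$ and $\phi(x)=1+O(|x|^n)$. For $A\ge1$, the map $\Phi(x)\phi(x/A)$ has RKHS norm $O(A^{2+D/2})$ and differs from $\Phi$ by $O(A^{-n})$ on $\mathcal X$. Choose $n\ge(2+D/2)/\varepsilon$ and $A=Ct^{-1/n}$. ∎

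## APPENDIX C. TECHNICAL PROOFS IN SECTION 3

### C.1 Proof of Theorem 1

We first build a weight from $Rg$. We then split $g$ into vertical strips of width about $\lambda^{-1/2}$, with little loss in a weighted $L^2$ norm. Finally we invert $R$ on each strip. In this subsection constants are absolute unless they carry the subscript $\varepsilon$.

Assume $\varepsilon<1/4$, and let $k\asymp\lambda^\varepsilon$ be a power of two. Since $\varepsilon$ is arbitrary, it suffices to prove the theorem with $k^C(\log\lambda)^{C_\varepsilon}$ in place of $\lambda^\varepsilon$.

A smooth partition of unity splits $g$ into $O(k)$ pieces with $y$-spectra in intervals $[\lambda',\lambda'+\lambda'/k]$, where $\lambda'\asymp\lambda$. Each piece is a convolution of $g$ in $y$ with a kernel of bounded $L^1$ norm, and $R$ turns this into convolution in $t$. So we may assume that $g\neq0$ has $y$-spectrum in $[\lambda,\lambda+\lambda/k]$.

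Put $F=\chi(b)Rg$. With $\tilde g$ denoting the Fourier transform in $y$,
$$\hat F(\xi_0,\xi_1,\xi_2)=\frac{2\pi}{\xi_0}\,\tilde g(\xi_1/\xi_0,\xi_0)\,\hat\chi(\xi_2-\xi_1^2/\xi_0).\tag{3}$$
In particular, $F$ is a nonzero Schwartz function.

**Boxes.** For $c\in\mathbb R$, let
$$\zeta^c(\xi)=(\xi_0,\ \xi_1-c\xi_0,\ \xi_2-2c\xi_1+c^2\xi_0).$$
These coordinates are related by
$$\zeta_1^c=\zeta_1^{c'}+(c'-c)\xi_0,\qquad \zeta_2^c=\zeta_2^{c'}+2(c'-c)\zeta_1^{c'}+(c'-c)^2\xi_0.\tag{4}$$
The *box* $U$ with direction $c$ and shape $(s_0,s_1,s_2)$, and its dual $U^*$, are defined by
$$T_U\xi=(\zeta_i^c(\xi)/s_i)_{i=0}^2,\qquad U=T_U^{\mathsf T}[-\tfrac12,\tfrac12]^3,\qquad U^*=T_U^{-1}[-1,1]^3 .$$
Let
$$\omega_U(z)=\pi^{-2}|U|^{-1}(1+|T_U^{-\mathsf T}z|^2)^{-2}$$
be the Poisson kernel adapted to $U$. Its Fourier transform is $e^{-|T_U\xi|}$.

For a translate $U'=z'+U$, put $\phi_{U'}(z)=\chi^{\otimes3}(T_U^{-\mathsf T}(z-z'))$. This function has spectrum in $U^*$ and modulus at least one on $U'$.

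Let $N=O(1/\varepsilon)$ be the largest integer with $k^{-N}\ge\lambda^{-1/2}$. Write $U(c,h,\rho)$ for the box with direction $c$ and shape $(\lambda/k,\lambda h,\lambda h\rho)$. Let $\mathcal U$ be the family of these boxes with
$$c\in k^{-N}\mathbb Z\cap[-3,3],\qquad h\in\{k^{-1},\dots,k^{-N}\},\qquad\rho\in\{h,2h,4h,\dots,kh\}.$$

**Lemma 3.** The operator $\mathcal Mu=\max_{U\in\mathcal U}\omega_U*|u|$ has norm $O(\log^2\lambda)$ on $L^2(\mathbb R^3)$.

*Proof.* There are $O(\log\lambda)$ shapes. Fix one, and let $A_c$ be convolution with $\omega_U$ in direction $c$. For fixed $\xi$, $|T_U\xi|^2$ is a polynomial of degree at most four in $c$. Hence the multiplier of $A_c$, which lies in $[0,1]$, has total variation at most four in $c$. By Plancherel's identity, for each $i$,
$$\sum_{c\in2^{-i}\mathbb Z}\|(A_c-A_{c-2^{-i}})u\|_2^2\le4\|u\|_2^2 .$$
Expanding the directions in binary gives
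$$\max_c|A_cu|\le\sum_{c=-3}^3|A_cu|+\sum_{i=1}^{N\log_2k}\Big(\sum_{c\in2^{-i}\mathbb Z}|(A_c-A_{c-2^{-i}})u|^2\Big)^{1/2}.$$
The right side has $L^2$ norm $O(\log\lambda)\|u\|_2$. ∎

**The weight.** Choose $L\asymp\log^2\lambda$ with $L\ge2\max\{1,\|\mathcal M\|\}$. Following [10], set
$$v=\sum_{n\ge0}L^{-n}\mathcal M^n(|F|^{1/2}),\qquad v_U=\omega_U*v .$$
The function $v$ is positive and bounded, and $v^2\ge|F|$. By construction,
$$\|v\|_2^2\le4\|F\|_1,\qquad\int|F|^2v^{-2}\le\|F\|_1,\qquad v_U\le Lv\quad(U\in\mathcal U).\tag{5}$$
For every box $U$, the formula for $\omega_U$ gives
$$v_U(z+z')\lesssim(1+|T_U^{-\mathsf T}z'|)^4\,v_U(z).\tag{6}$$
In particular, $v^{-2}$ grows at most polynomially.

**Lemma 4.** If a Schwartz function $G$ has spectrum in a translate of $CU^*$, then
$$|G|^2v_U^{-2}\lesssim\omega_U*(|G|^2v^{-2}).$$
Consequently $\int|G|^2v_U^{-2}\lesssim\int|G|^2v^{-2}$.

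*Proof.* The spectrum of $\phi_{U'}G$ has measure $O(|U|^{-1})$. Fourier inversion therefore gives
$$\|\phi_{U'}G\|_\infty^s\lesssim|U|^{-1}\int|\phi_{U'}G|^s\tag{7}$$
for $s=1$ and $s=2$. The case $s=2/3$ follows from the case $s=1$, because $\|u\|_1\le\|u\|_\infty^{1/3}\int|u|^{2/3}$. Centering $U'$ at an arbitrary point and applying Hölder's inequality,
$$|G|^{2/3}\lesssim\omega_U*|G|^{2/3}\le\big(\omega_U*(|G|^2v^{-2})\big)^{1/3}v_U^{2/3}.\qquad∎$$

Fix $\psi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\psi(x-j)=1$.

**Lemma 5 (One Splitting Step).** Let $h=k^{-n}$ with $1\le n\le N$, and let $c\in kh\mathbb Z\cap[-2,2]$. Let $g'$ be $g$ times a smooth function of $x$, and suppose $g'$ vanishes for $|x-c|>kh$. For $|j|\le k$, put
$$c_j=c+jh,\qquad G=\chi Rg',\qquad G_j=\chi R\big(\psi((x-c_j)/h)\,g'\big).$$
Then $G=\sum_jG_j$ and
$$X:=\sum_j\int|G_j|^2v^{-2}\lesssim(\log\lambda)^{40}\int|G|^2v^{-2}.$$

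*Proof.* By (3), every point in the spectrum of $G_j$ has the form $(\tau,\tau x,\tau x^2+e)$, where $0\le\tau-\lambda\le\lambda/k$, $|x-c_j|\le h$ and $|e|\le1$. At such a point,
$$\zeta^{c'}=(\tau,\ \tau(x-c'),\ \tau(x-c')^2+e).$$
Let $U=U(c_l,h,2^ih)$, where $|l|\le k$ and $1\le2^i\le k$. If $|j-l|\le4\cdot2^i$, then, using $\lambda h^2\ge1$,
$$T_U\xi=\big(k,\ j-l,\ 2^{-i}(j-l)^2\big)+O(1)\quad\text{on the spectrum of }G_j.\tag{8}$$

Put $B=U(c,h,kh)$. By (4), $U^*\subset4B^*$, and so $B\subset CU$. Average the inequality $v\ge v_U/L$ over a translate of $B$ and use (6). This gives
$$v_B\gtrsim v_U/L.\tag{9}$$

*Step 1: orthogonality with the weight $v_B^{-2}$.* In the coordinates $\eta=T_B\xi$, formula (3) gives $\hat G_j=\psi(k\eta_1/\eta_0-j)\hat G$. By (8), we may multiply this symbol by a bump of bounded radius about $(k,j,j^2/k)$ without changing $G_j$. For large $k$, the resulting symbols $m_j$ have uniformly bounded derivatives of each order and boundedly overlapping supports.

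The same is true of $(1-\nabla^2)^3m_j$. Hence, in the dual coordinates $u=T_B^{-\mathsf T}z$, the functions $(1+|u|^2)^3\check m_j(u)$ satisfy Bessel's inequality up to a constant. It follows that
$$\sum_j|G_j(u)|^2\lesssim\int|G(u-u')|^2(1+|u'|^2)^{-6}du'.$$
Integrate against $v_B^{-2}$, using (6) and $v^{-2}\le L^2v_B^{-2}$. We obtain
$$X\lesssim L^2\int|G|^2v_B^{-2}.\tag{10}$$

*Step 2: the exceptional set.* For $H\ge1$, let $E=\{v>Hv_B\}$. Outside $E$ we have $v_B^{-2}\le H^2v^{-2}$. By (6) and Markov's inequality, $E$ occupies a fraction $O(1/H)$ of every translate of $B$. Since $B\subset CU$, every translate $U'$ of a box $U$ as above satisfies
$$|E\cap U'|\lesssim|U|/H.\tag{11}$$

*Step 3: $G$ cannot concentrate on $E$.* We use the usual Whitney decomposition. Call two dyadic intervals of $2^i$ integers *related* if they are distinct and nonadjacent but have adjacent parents. Each pair $(j,j')$ with $|j-j'|\ge2$ lies in exactly one related pair $I\times I'$, and then $2^i<|j-j'|<4\cdot2^i$. Only scales $2^i\le k$ occur, and each interval has at most three partners. With $G_I=\sum_{j\in I,\,|j|\le k}G_j$,
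$$|G|^2\le3\sum_j|G_j|^2+\sum_{I,I'\text{ related}}|G_IG_{I'}|.\tag{12}$$

Fix a related pair, choose $l\in I\cap[-k,k]$, and let $U=U(c_l,h,2^ih)$. Let $U'$ be a translate of $U$. By (8), in the coordinates $T_U\xi$ the spectrum of $\phi_{U'}G_j\,\overline{\phi_{U'}G_{j'}}$ lies within $O(1)$ of
$$\big(0,\ j-j',\ 2^{-i}(j-j')(j+j'-2l)\big).$$
A frequency leaves $O(1)$ choices for $j-j'$. Since $|j-j'|>2^i$, each of them leaves $O(1)$ choices for $j+j'$. These spectra therefore have bounded overlap. By Plancherel's identity and (7),
$$\int_{U'}|G_IG_{I'}|^2\lesssim\sum_{j\in I,\,j'\in I'}\|\phi_{U'}G_j\|_\infty^2\|\phi_{U'}G_{j'}\|_2^2\lesssim\frac1{|U|}\Big(\sum_{j\in I\cup I'}\|\phi_{U'}G_j\|_2^2\Big)^2 .$$
The same bound holds for $I=I'=\{j\}$ and $i=0$, directly from (7). Cauchy–Schwarz and (11) now give
$$\int_{E\cap U'}|G_IG_{I'}|\lesssim H^{-1/2}\sum_{j\in I\cup I'}\|\phi_{U'}G_j\|_2^2 .$$

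Tile $\mathbb R^3$ by translates $U'=z'+U$. By (6) and (9), we have $v_B^{-2}\lesssim L^2v_U(z')^{-2}$ on $U'$, and also $\sum_{U'}v_U(z')^{-2}|\phi_{U'}|^2\lesssim v_U^{-2}$. Sum over the tiles and apply Lemma 4, which (8) permits:
$$\int_E|G_IG_{I'}|\,v_B^{-2}\lesssim L^2H^{-1/2}\sum_{j\in I\cup I'}\int|G_j|^2v^{-2}.$$
By (12), $\int_E|G|^2v_B^{-2}\lesssim L^2H^{-1/2}(\log k)X$.

*Step 4: absorption.* Combining this with (10) and Step 2,
$$X\le CL^2H^2\int|G|^2v^{-2}+CL^4H^{-1/2}(\log k)X .$$
The quantity $X$ is finite, because each $G_j$ is Schwartz. Taking $H=(2CL^4\log k)^2$ proves the lemma. ∎

To return to the plane we need one more maximal estimate. Let $\Pi_x$ be the box with direction $x$ and shape $(\lambda,\lambda^{1/2},1)$, and define
$$v^*(x,y)=\sup_{a\in\mathbb R}v_{\Pi_x}(y-ax,a,0).$$

**Lemma 6.** We have $\int_{-3}^3\int_{\mathbb R}v^*(x,y)^2\,dy\,dx\lesssim(\log\lambda)\|v\|_2^2$.

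*Proof.* Fix $x$ and use the coordinates $\zeta=\zeta^x(\xi)$, whose Jacobian is one. The function $u(y,a)=v_{\Pi_x}(y-ax,a,0)$ has Fourier transform
$$\hat u(\zeta_0,\zeta_1)=\frac1{2\pi}\int\hat v(\xi)\,e^{-|T_{\Pi_x}\xi|}d\zeta_2 .$$
Since $|T_{\Pi_x}\xi|\ge|\zeta_2|$, Cauchy–Schwarz gives $|\hat u|^2\lesssim\int|\hat v|^2e^{-|T_{\Pi_x}\xi|}d\zeta_2$.

Let $m(\zeta_1)=(1+|\zeta_1|)(1+\lambda^{-1/2}|\zeta_1|)$, so that $\int 1/m\lesssim\log\lambda$. Fourier inversion in $a$, Cauchy–Schwarz and Plancherel's identity in $y$ yield
$$\int\sup_a|u|^2dy\lesssim\log\lambda\int m\,|\hat u|^2\lesssim\log\lambda\int|\hat v(\xi)|^2(1+|\zeta_1^x|)\,e^{-|\zeta_2^x|/2}d\xi .$$
For fixed $\xi$, the function $\zeta_2^x$ is a polynomial of degree at most two in $x$, with derivative $-2\zeta_1^x$. Hence $\int_{-3}^3(1+|\zeta_1^x|)e^{-|\zeta_2^x|/2}dx\le10$. Integrating in $x$ finishes the proof. ∎

**Completion of the proof.** Apply Lemma 5 for $n=1,\dots,N$, starting with $c=0$ and discarding zero pieces. Now let $h=k^{-N}$, so that $\lambda^{-1/2}\le h<k\lambda^{-1/2}$. We obtain $g=\sum_Jg_J$, where $g_J$ is supported in a strip $\Sigma_J=\{|x-c_J|\le h\}$ with $|c_J|\le2$. Given $c_J$, there are at most four choices for the center at each earlier level. So the strips have overlap $O_\varepsilon(1)$. By (5), the functions $F_J=\chi Rg_J$ satisfy
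$$\sum_J\int|F_J|^2v^{-2}\lesssim_\varepsilon(\log\lambda)^{40N}\|F\|_1 .$$

Put $U_J=U(c_J,h,h)$, $r_J(t,a)=Rg_J(t,a,0)$ and $u_J(t,a)=v_{U_J}(t,a,0)$. The $b$-marginal of $\omega_{U_J}$ is bounded by $C\lambda h^2\le Ck^2$. Integrating the pointwise bound of Lemma 4 for $F_J$ over the plane $b=0$ gives
$$\sum_J\int|r_J|^2u_J^{-2}\lesssim_\varepsilon k^2(\log\lambda)^{40N}\|F\|_1.\tag{13}$$

For a rapidly decreasing function $r(t,a)$, define
$$\mathcal Br(x,y)=\int\big[r(y+\lambda^{-1}-ax,a)-r(y-ax,a)\big]da .$$
Its Fourier transform in $y$ is $(e^{i\tau/\lambda}-1)\hat r(\tau,\tau x)$. Since $|e^{i\tau/\lambda}-1|^2/|\tau|\le2/\lambda$, Plancherel's identity gives
$$\|\mathcal Br\|_2\lesssim\lambda^{-1/2}\|r\|_2.\tag{14}$$
Moreover, $\hat r_J(\tau,\tau x)=2\pi\tilde g_J(x,\tau)/\tau$. On $[\lambda,2\lambda]$, the symbol $\tau/(e^{i\tau/\lambda}-1)$ agrees with the Fourier transform of a kernel of $L^1$ norm $O(\lambda)$. Therefore
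$$\|g_J\|_1\lesssim\lambda\|\mathcal Br_J\|_{L^1(\Sigma_J)}.\tag{15}$$

Split $r_J=\sum_{i\in\mathbb Z}r_{J,i}$, where $r_{J,i}=r_J\mathbf 1\{2^i\le u_J<2^{i+1}\}$. If $|x-c_J|\le h$, then (4) shows that $T_{\Pi_x}T_{U_J}^{-1}$ and its inverse have norm at most $k^C$. Hence $v_{U_J}\le k^Cv_{\Pi_x}$ after enlarging $C$. By (6), a shift of $\lambda^{-1}$ in $t$ changes $v_{\Pi_x}$ by a bounded factor. Consequently, on $\Sigma_J$ the function $\mathcal Br_{J,i}$ vanishes outside
$$\Omega_i=\{(x,y):|x|\le3,\ v^*(x,y)\ge k^{-C}2^i\}.$$
By (14), (15) and Cauchy–Schwarz,
$$\|g\|_1\lesssim\lambda^{1/2}\sum_{J,i}|\Omega_i\cap\Sigma_J|^{1/2}\|r_{J,i}\|_2\lesssim_\varepsilon\lambda^{1/2}\Big(\sum_i4^i|\Omega_i|\Big)^{1/2}\Big(\sum_{J,i}4^{-i}\|r_{J,i}\|_2^2\Big)^{1/2}.$$
The first sum is $O(k^C\log\lambda)\|F\|_1$, by Lemma 6 and (5). The second is at most four times the left side of (13). Thus $\|g\|_1\lesssim_\varepsilon\lambda^{1/2}k^C(\log\lambda)^{20N+1}\|F\|_1$, as required. ∎

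### C.2 Proof of Lemma 1

Let $\sigma=\mu-\nu$. The claim is trivial for bounded $\lambda$. By telescoping, the symbol of $\Delta_\lambda$ is a sum of $2D$ symbols $m(\xi/\lambda)$. Each $m$ is smooth and supported where $|\xi|_\infty\le2$ and one of the $\pm\xi_i$ lies in $[1/2,2]$. Permutations and reflections of coordinates preserve $\mathcal X$ and $\mathcal P_2$, so we may assume this is $\xi_D$.

Write points as $(w,x,y)\in\mathbb R^{d-1}\times\mathbb R^q\times\mathbb R$. Let $\eta=\eta_1(w,x)\eta_2(y)$, where:

- $\eta_1$ is a smooth probability density supported in a ball about the origin of radius at most $1/2$, small enough that $\hat\eta_1\ne0$ on $[-2,2]^{D-1}$;
- $\hat\eta_2\in C_c^\infty(1/4,4)$ equals one on $[1/2,2]$.

Put $\eta_\lambda=\lambda^D\eta(\lambda\,\cdot)$ and $g=\sigma*\eta_\lambda$. Since $m/\hat\eta\in C_c^\infty$, it suffices to bound $\|g\|_1$. For $a,b\in\mathbb R^q$, let
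$$g_{a,b}(w,t)=\int g\Big(w,x,t+\sum_i(a_ix_i+b_ix_i^2)\Big)dx .$$
Apply Theorem 1 to $x_1,\dots,x_q$ in turn, with the other variables fixed. Each application preserves the hypotheses for the next one. By Fubini's theorem,
$$\|g\|_1\lesssim\lambda^{q/2+\varepsilon}\iint\|g_{a,b}\|_1\prod_i|\chi(b_i)|\,da\,db.\tag{16}$$
We bound the integrand in two ways.

*First bound.* Let $\Phi(w,x,y)=(w,\ y-\sum_i(a_ix_i+b_ix_i^2))$. For a function $u$ on $\mathbb R^d$ with $|u|\le1$,
$$\int u\,g_{a,b}=\int_{|x'|\le1}\int u_{x'}\big(\Phi(w,x+x',y)\big)\,d\sigma(w,x,y)\,dx',$$
where $u_{x'}=\int u(\cdot+(w',y'))\,\eta_\lambda(w',x',y')\,dw'dy'$. We have $\int\operatorname{Lip}(u_{x'})dx'\le\|\nabla\eta_\lambda\|_1\lesssim\lambda$. The translated map $\Phi$ is quadratic, with coefficients $O(1+|a|+|b|)$. Hence
$$\|g_{a,b}\|_1\lesssim\lambda(1+|a|+|b|)\,\delta.\tag{17}$$

*Second bound.* For every integer $n\geq1$,
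$$\|g_{a,b}\|_1\le C_n|a|^{-n}\qquad\text{if }|a|\ge C(1+|b|).\tag{18}$$
It suffices to prove this with $\sigma$ replaced by a point mass at $(w^0,x^0,y^0)\in\mathcal X$. After an $L^1$-preserving translation and dilation, $g_{a,b}$ becomes
$$\int\eta_1(w,x)\,\eta_2(t+\Theta(x))\,dx,\qquad\Theta(x)=\sum_i\big((a_i+2b_ix_i^0)x_i+b_ix_i^2/\lambda\big).$$
Choose $i$ with $|a_i|$ maximal. On the support of $\eta_1$ we have $|\partial_i\Theta|\gtrsim|a|$ and $|\partial_i^2\Theta|\lesssim|a|$. The spectrum of $\eta_2$ avoids zero, so $\eta_2$ is the $n$-th derivative of a Schwartz function. Integrating by parts $n$ times in $x_i$ proves (18).

In (16), use (17) for $|a|\le C\lambda^\varepsilon(1+|b|)$ and (18) elsewhere. For large $n$ this gives
$$\|g\|_1\lesssim\lambda^{\gamma+(q+2)\varepsilon}\delta+\lambda^{-M}.$$
Since $\varepsilon$ is arbitrary, the lemma follows. ∎

### C.3 Proof of Theorem 2

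Let $\kappa$ be a smooth probability density supported in the unit ball. Put $\kappa_j=2^{jD}\kappa(2^j\cdot)$ and $\sigma=\mu-\nu$. We first show that for every integer $n\ge0$,
$$W_p(\mu,\nu)^p\lesssim2^{-np}+\sum_{j=0}^n2^{-jp}\|\sigma*\kappa_j\|_1.\tag{19}$$

The construction is a maximal coupling, as in [19]. Set $\sigma_{n+1}=\sigma$ and $\sigma_j=\sigma_{j+1}*\kappa_j$. There is a measure $\tau_j\ge0$ with $\sigma_{j+1}^\pm*\kappa_j=\sigma_j^\pm+\tau_j$ for both signs. Leave $\mu\wedge\nu$ in place, and start particles from $\sigma^+$ and $\sigma^-$. At steps $j=n,\dots,0$, each surviving particle makes a jump with law $\kappa_j$ and then stops with probability $d\tau_j/d(\sigma_{j+1}^\pm*\kappa_j)$.

The survivors of step $j$ are distributed as $\sigma_j^\pm$. The stopped particles of both signs are distributed as $\tau_j$, so we can match them at their endpoints. Matched particles started within $2^{2-j}$ of each other, and their mass is at most that of $\sigma_{j+1}^+$. Match the final survivors arbitrarily, at cost at most $\operatorname{diam}(\mathcal X)^p\|\sigma_0\|_1$. Since $\|\sigma_j\|_1\le\|\sigma*\kappa_j\|_1$, this proves (19).

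Let $\delta$ be as in Lemma 1. Linear maps give $|\hat\sigma(\xi)|\le|\xi|\delta$. In particular $\delta=0$ implies $\mu=\nu$, and since $W_p$ is bounded we may assume $0<\delta\le1$. The same bound gives $\|S_\lambda\sigma\|_\infty\lesssim\lambda^{D+1}\delta$. Outside $2\mathcal X$, the $L^1$ norm of $S_\lambda\sigma$ is $O(\lambda^{-M})$. Hence
$$\|S_\lambda\sigma\|_1\lesssim\lambda^{D+1}\delta+\lambda^{-M}.$$

Choose a dyadic $\lambda_0\asymp\delta^{-\varepsilon}$ and $M>\max\{1/\varepsilon,\gamma+\varepsilon\}$. Write $\sigma=S_{\lambda_0}\sigma+\sum_{\lambda>\lambda_0}\Delta_\lambda\sigma$, summing over dyadic $\lambda$. Since $\kappa$ is smooth and $\Delta_\lambda\sigma$ has spectrum in an annulus,
$$\|\Delta_\lambda\sigma*\kappa_j\|_1\lesssim\min\{1,(2^j/\lambda)^M\}\,\|\Delta_\lambda\sigma\|_1 .$$
Lemma 1 then gives $\|\sigma*\kappa_j\|_1\lesssim2^{j(\gamma+\varepsilon)}\delta^{1-(D+1)\varepsilon}$. Put $\Gamma=\max\{p,\gamma\}$ and take $2^n\asymp\delta^{-1/\Gamma}$ in (19). We obtain
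$$W_p(\mu,\nu)^p\lesssim\delta^{p/\Gamma-(D+2)\varepsilon}.$$

Finally, apply Assumption 2 to the finitely many monomial maps in $\mathcal P_2$. Every $\Phi\in\mathcal P_2$ is then within $Ct$ of a map of RKHS norm at most $Ct^{-\varepsilon}$. Thus $\delta\lesssim t^{-\varepsilon}\mathcal{KP}W_1+t$ for all $t\in(0,1]$, which gives $\delta\lesssim\mathcal{KP}W_1^{1-\varepsilon}$. Taking $\varepsilon$ small proves the theorem. ∎

## APPENDIX D. TECHNICAL PROOFS IN SECTION 4

### D.1 Proof of Lemma 2

Let $\mathrm{Jac}=\det(\nabla f\,\nabla f^{\mathsf T})^{1/2}$, which is positive almost everywhere. By the coarea formula, the push-forward of $\mu|_{Q_i}$ has density
$$\rho_i(t)=\int_{Q_i\cap f^{-1}(t)}\mathrm{Jac}^{-1}\,d\mathrm{vol}_q .$$
The sum in the lemma equals
$$\int\frac{\sum_i\rho_i(t)^2}{\sum_i\rho_i(t)}\,dt\le\int\max_i\rho_i(t)\,dt .$$

Let $T$ be the set of $t\in f(\mathcal X)$ such that $\mathrm{Jac}>0$ on $\mathcal X\cap f^{-1}(t)$. By Sard's theorem, $T$ has full measure in $f(\mathcal X)$. For $t\in T$, select a point $x^*(t)$ minimizing $\mathrm{Jac}$ on this compact fiber. By Fact 3(a), the selection can be made semialgebraic jointly in $t$ and the coefficients of $f$. The fibers over $T$ have dimension at most $q$, so Fact 3(c) gives
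$$\max_i\rho_i(t)\le C_{r,D}\,h^q/\mathrm{Jac}(x^*(t)).$$

The map $x^*$ is injective, because $f(x^*(t))=t$. By Fact 3(b), we may differentiate this identity on an open set of full measure in $T$, obtaining $\nabla f(x^*)\nabla x^*=I_d$. The Cauchy–Binet formula and Cauchy–Schwarz imply
$$1\le\mathrm{Jac}(x^*)\,\det\big((\nabla x^*)^{\mathsf T}\nabla x^*\big)^{1/2}.$$
The area formula therefore gives
$$\int_T\frac{dt}{\mathrm{Jac}(x^*(t))}\le\mathrm{vol}_d(x^*(T)).$$
As $f$ varies, the sets $x^*(T)\subset\mathcal X$ form a semialgebraic family whose members have dimension at most $d$. Fact 3(c) bounds their volumes uniformly. ∎

### D.2 Proof of Theorem 3

*Step 1: the perturbation.* Fix a nonzero smooth $\varphi$ supported in the interior of $\mathcal X$, with $|\varphi|\le1$ and $|\partial_1\varphi|\le1/2$. Let $x_i$ be the center of $Q_i$. For signs $s=(s_i)$, put
$$\varphi_i(x)=\varphi((x-x_i)/h),\qquad V=h\sum_is_i\varphi_i,\qquad d\nu^s=(1-\partial_1V)\,d\mu .$$
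The density of $\nu^s$ lies in $[1/2,3/2]$. The function $-h\,\partial_1V$ has Lipschitz constant $O(1)$, and its integral against $\nu^s-\mu$ is $h\|\partial_1\varphi\|_2^2$. Hence $W_1(\mu,\nu^s)\gtrsim h$ for every $s$.

*Step 2: polynomial projectors.* Fix $r\ge1$, and let $f\in\mathcal P_r$ satisfy the rank condition of Lemma 2. Define $w$ by $w\circ f=\mathbb E_\mu[V\partial_1f\mid f]$. Let $\rho_t=(1-t)f\#\mu+tf\#\nu^s$. Integration by parts shows that $\partial_t\rho_t+\operatorname{div}(w\rho_0)=0$. Since $\rho_t\ge\rho_0/2$, Fact 1 with $w_t=w\,d\rho_0/d\rho_t$ gives
$$W_2(f\#\mu,f\#\nu^s)\le\sqrt2\,\Big\|\sum_is_i\,h\,\mathbb E_\mu[\varphi_i\partial_1f\mid f]\Big\|_{L^2(\mu)} .$$
The $i$-th summand is bounded pointwise by $Ch\,\mu(Q_i\mid f)$. By Lemma 2, the squared norms of the summands add up to $O(h^{2+q})=O(h^{2\gamma})$. For random signs, Fact 2 yields
$$\mathbb P\{W_2(f\#\mu,f\#\nu^s)>Cuh^\gamma\}\le2e^{-u^2/2}.$$

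Maps satisfying the rank condition are dense in $\mathcal P_r$. So $\mathcal P_r$ has an $h^\gamma$-net, in the uniform norm on $\mathcal X$, consisting of at most $h^{-C}$ such maps. The projected distance is 2-Lipschitz in this norm. A union bound gives signs $s$ for which
$$\sup_{f\in\mathcal P_r}W_2(f\#\mu,f\#\nu^s)\le C_r\,h^\gamma\sqrt{\log(1/h)}.\tag{20}$$

*Step 3: smooth projectors.* Put $\ell=h^{\gamma/r}$, and let $\Lambda(x)=\ell x$. Define
$$\nu=\mu+\ell^D(\Lambda\#\nu^s-\Lambda\#\mu).$$
This distribution has a smooth density in $[1/2,3/2]$ and does not depend on the kernel. By Kantorovich duality,
$$W_1(\mu,\nu)=\ell^{D+1}W_1(\mu,\nu^s)\ge c\,h^{1+(D+1)\gamma/r}.$$

Under Assumption 1, for each $f\in\mathcal F$ the map $f\circ\Lambda$ is within $C\ell^r=Ch^\gamma$ of its degree-$r$ Taylor polynomial on $\mathcal X$. That polynomial lies in $C\mathcal P_r$, uniformly in $f$. Leave the mass outside $\ell\mathcal X$ in place and apply (20):
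$$W_2(f\#\mu,f\#\nu)\le W_2\big((f\circ\Lambda)\#\mu,(f\circ\Lambda)\#\nu^s\big)\lesssim h^\gamma\sqrt{\log(1/h)}.$$

Choose $r$ so large that $\gamma/(1+(D+1)\gamma/r)>\gamma-\varepsilon$. Given a small $t$, take the smallest reciprocal integer $h$ with $c\,h^{1+(D+1)\gamma/r}\ge t$, and set $\nu_t=\nu$. ∎

### D.3 Proof of Corollary 2

By (2) and the triangle inequality, with probability at least $1-\alpha$,
$$\big|\mathcal{KP}W_p(\hat\mu_n,\hat\nu_n)-\mathcal{KP}W_p(\mu,\nu)\big|\le2r_n .$$
On this event the test accepts if $\mathcal{KP}W_p(\mu,\nu)\le r_n$, and it rejects if $\mathcal{KP}W_p(\mu,\nu)>5r_n$. In particular, it has level $\alpha$.

If $W_p(\mu,\nu)\ge r_n^{1/\gamma-\varepsilon}$, then Theorem 2 with $\theta=1/\gamma-\varepsilon/2$ gives $\mathcal{KP}W_p(\mu,\nu)>5r_n$ for large $n$. This proves the first claim.

For the second, choose $\varepsilon'>0$ with $(1/\gamma+\varepsilon)(\gamma-\varepsilon')>1$. Theorem 3, applied with $\varepsilon'$ and $t=r_n^{1/\gamma+\varepsilon}$, gives a pair with $W_p\ge t$ and $\mathcal{KP}W_p\le Ct^{\gamma-\varepsilon'}\le r_n$ for large $n$. ∎
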